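\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\normf}[1]{\|#1\|_{\sf F}}
\newcommand{\convas}{\overset{\text{a.s.}}{\longrightarrow}}
\newcommand{\mue}{\mu_{\mathrm e}}
\newcommand{\lambc}{\lambda_{\mathrm c}}
\newcommand{\lambs}{\lambda_{\mathrm s}}
\newcommand{\xml}{\hat x_{\sf ML}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thrm}{Theorem}
\newtheorem{prp}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lem}[thrm]{Lemma}

\title{The Fixed-Point Equation of the Spiked Tensor Model:\\ A Short Proof and Its Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
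\maketitle

\begin{abstract}
The spiked rank-one tensor is a basic model for extracting a signal from high-dimensional multiway data. The main theorem of Goulart, Couillet and Comon asserts that a fixed-point equation determines the limiting value and alignment of critical points of its likelihood, provided that the alignment is positive and the value exceeds a certain spectral edge.

We show that this assertion is false as printed, and give a short proof of it in every case where it is true. For tensors of order $d$, the equation holds if and only if the squared alignment is at least $(d-2)/(d-1)$. This is automatic once the value reaches the limiting spectral norm of the noise, and hence for the maximum likelihood estimator. The proof bounds the expected number of critical points, completes a square and reads off the sign of one derivative. It also yields the convergence of the estimator above the phase transition, which the original theorem assumes, and the conjectured agreement with the spin glass formulas for all orders.
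\end{abstract}

\section{Introduction}

Many learning problems reduce to finding a low-rank tensor hidden in noise, and one would like to predict how accurately this can be done in large dimension. The simplest instance is the model of \citet{RM14},
\begin{equation}\label{model}
 \Y=\lambda\,x^{\otimes d}+\frac1{\sqrt N}\,\W ,
\end{equation}
where $d\ge3$, $\lambda>0$, $x\in\Sph$ and $\W$ is symmetric Gaussian noise. The maximum likelihood (ML) estimator $\xml$ maximizes $F(u):=\scalar{\Y}{u^{\otimes d}}$ over $\Sph$.

\paragraph{The fixed-point equation.}
Let $\beta_d=2/\sqrt{d(d-1)}$. For $z>\beta_d$, the Stieltjes transform of the semicircle law on $[-\beta_d,\beta_d]$ is $m_d(z)=2\beta_d^{-2}\big(-z+\sqrt{z^2-\beta_d^2}\big)$. Theorem~3 of \citet{GCC22} considers a sequence of critical points $u$ of $F$ such that, for deterministic $\alpha$ and $\mu$,
\begin{equation}\label{hyp}
 \scalar xu\convas\alpha>0,\qquad F(u)\convas\mu>\mue:=(d-1)\beta_d .
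\end{equation}
Its conclusion is
\begin{equation}\label{FP}
 \lambda\alpha^{d-2}=\mu+\frac1d\,m_d\Big(\frac{\mu}{d-1}\Big),\qquad
 \mu=\lambda\alpha^d-\frac1{d-1}\,m_d\Big(\frac{\mu}{d-1}\Big).
\end{equation}
(There the first equation is solved for $\alpha$ and inserted in the second.) The derivation differentiates $u$ with respect to the noise and applies Stein's lemma three times. It also needs a semicircle law and a variance bound for a matrix that depends on $u$.

\paragraph{Related work.}
The limits of $F(\xml)$ and $|\scalar{x}{\xml}|$, and the threshold $\lambc$ at which the latter becomes positive, were established by \citet{JLM20} using spin glass theory.

The work closest to ours is that of \citet{BMMN19}. Following \citet{Fyo04} and \citet{ABC13}, they use the Kac--Rice formula to find the exact growth rate of the expected number of critical points. Up to normalization, the function $S$ of Section~\ref{sec:proof} is theirs. They maximize it over the value at fixed alignment and show that, for alignments beyond a bound depending on $\lambda$, the maximum is negative unless $d\lambda^2\alpha^{2d-4}(1-\alpha^2)=1$. In that range, \eqref{FP} can be extracted from their results. Their analysis relies on spherical integrals and large deviations for deformed Gaussian matrices. \citet{ABL22} sharpen the count using Hermite asymptotics, and recover the ML limits for sufficiently large $\lambda$. \citet{RBBC19} predict by the replica method that many local maxima have a small positive alignment, which is the phenomenon behind our counterexample.

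We only need an upper bound on the count. For this it suffices to regularize the log-determinant and use concentration, a known device \citep{GZ00,BBM22}.

\paragraph{Summary of contributions.}
The implication from \eqref{hyp} to \eqref{FP} cannot be proved as printed, because it is false (Proposition~\ref{prp:counter}). We prove it under the additional condition $\alpha^2\ge(d-2)/(d-1)$. This condition is itself a consequence of \eqref{FP}, so no true instance of the statement is lost. It can be omitted for the ML estimator.

The simplification comes from fixing the value $\mu$ and completing the square in $\lambda$. What remains of $S$ is an elementary function of $1-\alpha^2$, free of $\lambda$, whose monotonicity settles all alignments at once. The only probabilistic inputs of the main theorem are the Kac--Rice formula, Wigner's theorem and Gaussian concentration. Its proof consists of \eqref{L}, Lemma~\ref{lem:solve} and Section~\ref{sec:proof}, and does not depend on the counterexample.

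\section{Preliminaries and main results}

\subsection{Tensors and the Gaussian ensemble}

The noise $\W$ is a standard Gaussian vector in the space of symmetric tensors of order $d$ on $\mathbb R^N$, equipped with the Frobenius norm $\normf{\cdot}$. Its law is the same in every orthonormal basis. Its entries are independent up to symmetry, and an entry whose indices have $k$ distinct orderings has variance $1/k$. The spectral norm is $\|\Y\|:=\max_{\Sph}|F|\le\normf{\Y}$.

We take $x$ deterministic and omit the index $N$. Nothing is assumed about the joint law of the tensors of different dimensions. Gradients and Hessians are taken on the sphere. The results that we quote are listed as (T1)--(T6) in Appendix~\ref{app:tools}.

\subsection{A parametrization of the semicircle law}

Let $\nu$ be the semicircle law on $[-\mue,\mue]$, where $\mue^2=4(d-1)/d$. For $\mu>\mue$ and $s>0$, put
\[
 L(\mu):=\int\log(\mu-y)\,\nu(dy),\qquad \ell(s):=1+(d-1)s,\qquad h(s):=\frac{\ell(s)}{\sqrt{ds}} .
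\]
The function $h$ decreases from $\infty$ to $\mue$ on $(0,\frac1{d-1}]$, and then increases to $\infty$. So $h(s)=\mu$ has two roots, which we always denote by $\tau<\frac1{d-1}<\tau'$. Since $\sqrt{\mu^2-\mue^2}=(1-(d-1)\tau)/\sqrt{d\tau}$, we have
\begin{equation}\label{L}
 L'(\mu)=-\frac1{d-1}\,m_d\Big(\frac\mu{d-1}\Big)=\sqrt{d\tau},
 \qquad 2L(\mu)=(d-1)\tau-\log(d\tau).
\end{equation}
For the last identity, note that both sides have $\tau$-derivative $d-1-1/\tau$, and that both equal $2\log\mu+o(1)$ as $\tau\to0$. Finally, set
\[
 \Sigma(\mu):=\tfrac12(1+\log d-\mu^2)+L(\mu).
\]
As $\Sigma'(\mu)=-(1-\tau)/\sqrt{d\tau}$, this function decreases strictly on $(\mue,\infty)$, from $\frac12\log(d-1)-\frac{d-2}d>0$ to $-\infty$. Let $\mu_0$ be its zero. This number is known to be the limit of $\|\W\|/\sqrt N$ \citep{ABC13,Sub17}, although Theorem~\ref{thm:main} does not use that fact. For $d=3$, $\mue\approx1.633$ and $\mu_0\approx1.657$.

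\subsection{Main results}

Given a realization of the tensors, call $(\alpha,\mu)\in[0,1]\times\mathbb R$ a \emph{limit pair} if $(|\scalar xu|,F(u))\to(\alpha,\mu)$ for some critical points $u$ along some sequence of dimensions $N\to\infty$.

\begin{thrm}\label{thm:main}
Let $d\ge3$ and $\lambda>0$. Almost surely, every limit pair with $\alpha>0$ and $\mu>\mue$ satisfies one of the following:
\begin{itemize}
\item[(a)] $\alpha^2>\frac{d-2}{d-1}$, and the fixed-point equations \eqref{FP} hold;
\item[(b)] $\alpha^2<\frac{d-2}{d-1}$ and $\mu<\mu_0$, and the system \eqref{FP} fails.
\end{itemize}
Moreover, every limit pair with $\alpha=0$ has $\mu\le\mu_0$.

In particular, \eqref{hyp} implies \eqref{FP} whenever $\mu\ge\mu_0$ or $\alpha^2\ge\frac{d-2}{d-1}$, and the latter condition is necessary.
\end{thrm}

Case (b) does occur, and $\mu_0$ cannot be replaced by a smaller constant.

\begin{prp}\label{prp:counter}
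Let $d\ge3$ and $\mu\in(\mue,\mu_0)$. There are $\alpha\in(0,\frac12]$ and $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, some sequence of local maxima of $F$ satisfies \eqref{hyp} while \eqref{FP} fails.
\end{prp}

The proof is in Appendix~\ref{app:counter}. To state the consequences for ML estimation, we recall the quantities of \citet{JLM20}. Let $\varphi_\lambda(t):=\lambda^2t^d+\log(1-t)+t$ on $[0,1)$, and $\lambc:=\sup\{\lambda\ge0:\sup\varphi_\lambda\le0\}$. For $\lambda>\lambc$, let $q=q(\lambda)$ be the maximizer of $\varphi_\lambda$, and
\[
 \mu^\star(\lambda):=\sqrt d\,\frac{1+\lambda^2q^{d-1}}{\sqrt{1+d\lambda^2q^{d-1}}} .
\]

\begin{cor}\label{cor:ML}
Let $d\ge3$.
\begin{itemize}
\item[(i)] If $\lambda>\lambc$, then $(\sqrt{q(\lambda)},\mu^\star(\lambda))$ is the only solution of \eqref{FP} with $\alpha>0$ and $\mu>\mue$. Furthermore, $|\scalar x\xml|\convas\sqrt{q(\lambda)}$ and $F(\xml)\convas\mu^\star(\lambda)$.
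\item[(ii)] For every $\lambda>0$, if \eqref{hyp} holds for a sequence of global maximizers, then so does \eqref{FP}.
\end{itemize}
\end{cor}

The first assertion of (i) is the identification above $\lambc$ proposed in Conjecture~7 of \citet{GCC22}. The limits in (i) are due to \citet{JLM20}; we obtain them without any result from spin glass theory.

\section{Maximum likelihood estimation}

\subsection{Solving the fixed-point equation}

\begin{lem}\label{lem:solve}
For $\alpha>0$ and $\mu>\mue$, the system \eqref{FP} is equivalent to
\begin{equation}\label{FP2}
 1-\alpha^2=\tau,\qquad \lambda\alpha^{d-2}=1/\sqrt{d\tau}.
\end{equation}
\end{lem}

\begin{proof}
Insert \eqref{L} and $\mu=\ell(\tau)/\sqrt{d\tau}$ in \eqref{FP}. The equations become $\lambda\alpha^{d-2}=1/\sqrt{d\tau}$ and $\lambda\alpha^d=(1-\tau)/\sqrt{d\tau}$. Divide the second by the first.
\end{proof}

The solutions are thus the pairs $(\sqrt q,h(1-q))$ with
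\begin{equation}\label{q}
 d\lambda^2q^{d-2}(1-q)=1,\qquad \tfrac{d-2}{d-1}<q<1 .
\end{equation}
The function $t^{d-2}(1-t)$ increases up to $t=\frac{d-2}{d-1}$ and decreases afterwards. Hence there is exactly one solution if $\lambda^2>\lambs^2:=(d-1)^{d-1}/(d(d-2)^{d-2})$, and none otherwise. It depends continuously on $\lambda$.

\subsection{Performance of the estimator}

We now deduce Corollary~\ref{cor:ML} from Theorem~\ref{thm:main}.

\begin{proof}[Proof of (i)]
Let $\lambda>\lambc$. We have $\varphi_\lambda(0)=0$ and
\[
 \varphi_\lambda'(t)=\frac t{1-t}\big(d\lambda^2t^{d-2}(1-t)-1\big).
\]
Since $\varphi_\lambda$ takes positive values, its derivative has successive signs $-,+,-$, and its maximizer is the solution $q$ of \eqref{q}. With $\tau=1-q$ we get $\lambda^2q^{d-1}=q/(d\tau)$ and $\ell(\tau)=q+d\tau$, whence $\mu^\star=h(\tau)$. This proves the first assertion. Together with \eqref{L}, the same identities give
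\begin{equation}\label{threshold}
 2\Sigma(\mu^\star)=-\log\tau+\ell(\tau)-\frac{\ell(\tau)^2}{d\tau}
 =-\log\tau-q-\frac{q^2}{d\tau}=-\varphi_\lambda(q)<0 .
\end{equation}
Hence $\mu^\star(\lambda)>\mu_0$ for all $\lambda>\lambc$.

To prove convergence at a given $\lambda_1>\lambc$, use the same noise for all $\lambda$ and write $M_N(\lambda):=\max F$. This function of $\lambda$ is $1$-Lipschitz. The following hold on an event of probability one: Theorem~\ref{thm:main} applies at $\lambda_1$ and at all rational $\lambda>0$; $M_N(0)$ is bounded, by (T4); and $\scalar{\W}{x^{\otimes d}}/\sqrt N\to0$. On this event, by Arzel\`a--Ascoli, every subsequence of $(M_N)$ has a further subsequence converging pointwise to a continuous function $M$, and $M(\lambda)\ge\lambda$.

If $\lambda>\lambc$ and $M(\lambda)>\mu_0$, then $M(\lambda)=\mu^\star(\lambda)$. This follows from Theorem~\ref{thm:main} for rational $\lambda$, and from continuity for the others. Consequently
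\[
 \{\lambda>\lambc:M(\lambda)>\mu_0\}=\{\lambda>\lambc:M(\lambda)=\mu^\star(\lambda)\}.
\]
This set is open and closed in $(\lambc,\infty)$ and contains all large $\lambda$, so it is the whole interval. Therefore $M_N(\lambda_1)\to\mu^\star(\lambda_1)>\mu_0$. By Theorem~\ref{thm:main} again, the only possible limit point of $|\scalar x\xml|$ is $\sqrt{q(\lambda_1)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
On $x^\perp$, the function $F$ is $\sqrt{(N-1)/N}$ times the pure noise model in dimension $N-1$. By (T6), its maximum exceeds any fixed number below $\mu_0$ with probability tending to one. Hence $\mu\ge\mu_0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Discussion}

\citet{GCC22} apply Stein's lemma to a choice of critical point $u(\W)$ that is only asserted to be continuously differentiable almost everywhere. That lemma needs absolute continuity: for a standard Gaussian $z$, we have $\E[z\operatorname{sign}z]>0$ although $\operatorname{sign}'=0$ almost everywhere. A choice of critical point can jump as $\W$ varies, and their computation does not account for the jumps.

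They also ask why equations shared by all critical points should single out the ML estimator, and whether $\lambc$ can be recovered. Theorem~\ref{thm:main} shows that only one limit pair is possible above $\mu_0$. By \eqref{threshold}, the inequality $\varphi_\lambda(q)>0$ that defines $\lambc$ says precisely that the solution of \eqref{FP} lies above this level.

\section{Proof of the main theorem}\label{sec:proof}

For $|a|\le1$, with the convention $\log0=-\infty$, define
\[
 J(a,t):=\tfrac12\Big[1+\log\big(d(1-a^2)\big)-(t-\lambda a^d)^2-d\lambda^2a^{2d-2}(1-a^2)\Big].
\]
For $\mu>\mue$, let $S(\alpha,\mu):=J(\alpha,\mu)+L(\mu)$. Note that $S(0,\mu)=\Sigma(\mu)$.

\subsection{Expected number of critical points}

\begin{lem}\label{lem:count}
Almost surely, every limit pair with $\mu>\mue$ satisfies $S(\alpha,\mu)\ge0$.
\end{lem}

\begin{proof}
Fix a deterministic $u\in\Sph$ and an orthonormal basis whose last vector is $u$. In this basis write $x=(x',a)$, so that $a=\scalar xu$ and $\|x'\|^2=1-a^2$. Expanding $F$ along great circles gives
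\[
 F(u)=Y_{N\dots N},\qquad \tfrac1d\nabla F(u)=(Y_{N\dots Ni})_{i<N},\qquad
 \tfrac1d\nabla^2F(u)=(d-1)(Y_{N\dots Nij})_{i,j<N}-F(u)I .
\]
The three arrays of entries are independent. The first has law $\mathcal N(\lambda a^d,\frac1N)$, and the second has law $\mathcal N(\lambda a^{d-1}x',\frac1{dN}I)$. The third, multiplied by $d-1$, equals $G+P_a$, where
\[
 G=\sqrt{\tfrac{2(d-1)}{dN}}\;\Gamma,\qquad P_a=(d-1)\lambda a^{d-2}x'x'^{\sf T},
\]
and $\Gamma$ is a standard Gaussian symmetric matrix of size $N-1$ for the Frobenius norm.

Fix $(\alpha,\mu)\in[0,1]\times(\mue,\infty)$ and $\eps\in(0,1)$. Let $B$ be the set of $(a,t)\in[-1,1]\times\mathbb R$ with $\big||a|-\alpha\big|<\eps^2$ and $|t-\mu|<\eps^2$. Let $Z$ count the critical points with $(\scalar xu,F(u))\in B$. Under surface measure, $a$ has density $|\mathbb S^{N-2}|(1-a^2)^{(N-3)/2}$. By Stirling's formula, $|\mathbb S^{N-2}|(dN/2\pi)^{(N-1)/2}=(de)^{N/2}e^{o(N)}$. The Kac--Rice formula (T1), applied to $F/d$, therefore reads
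\begin{equation}\label{KR}
 \E Z=e^{o(N)}\iint_B e^{(N-3)J(a,t)}\;\E\big|\det(G+P_a-tI)\big|\,da\,dt .
\end{equation}

To bound the determinant, let $\Phi(A):=\sum_i\log(|y_i|+\eps)$, where the $y_i$ are the eigenvalues of the symmetric matrix $A$. By the Hoffman--Wielandt inequality, $\Phi$ is $\sqrt N/\eps$-Lipschitz for the Frobenius norm. On $B$ we have $\normf{P_a-(t-\mu)I}\le d\lambda+\eps^2\sqrt N$, so
\[
 \log|\det(G+P_a-tI)|\le\Phi(G-\mu I)+\eps N+d\lambda\sqrt N/\eps .
\]
The variable $\Phi(G-\mu I)$ is a $\sqrt2/\eps$-Lipschitz function of $\Gamma$. By Wigner's theorem (T2), its mean is $NL_\eps+o(N)$, where $L_\eps:=\int\log(\mu-y+\eps)\,\nu(dy)$. Gaussian concentration (T3) then gives, uniformly on $B$,
\begin{equation}\label{det}
 \big(\E\det(G+P_a-tI)^2\big)^{1/2}\le e^{N(L_\eps+\eps)+o(N)} .
\end{equation}
Hence $\limsup_N\frac1N\log\E Z\le\sup_BJ+L_\eps+\eps$. Since $J(a,t)\le J(|a|,t)$ for $t>0$, this bound tends to $S(\alpha,\mu)$ as $\eps\to0$.

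If $S(\alpha,\mu)<0$, then $\E Z$ is thus summable in $N$ for some $\eps$. By Borel--Cantelli, $(\alpha,\mu)$ has a neighborhood that almost surely contains no limit pair. Countably many such neighborhoods cover $\{S<0\}$.
\end{proof}

\subsection{The fixed-point equation}

Consider a limit pair with $\mu>\mue$, so that $S(\alpha,\mu)\ge0$ by Lemma~\ref{lem:count}. In particular, $s:=1-\alpha^2>0$. Since $\alpha^2+ds=\ell(s)$, completing the square in $\lambda$ gives
\[
 (\mu-\lambda\alpha^d)^2+d\lambda^2\alpha^{2d-2}s
 =\frac{d\mu^2s}{\ell(s)}+\frac{\alpha^2}{\ell(s)}\big(\mu-\lambda\alpha^{d-2}\ell(s)\big)^2 .
\]
With \eqref{L}, this yields
\begin{equation}\label{key}
 2S(\alpha,\mu)=\psi(s)-\frac{\alpha^2}{\ell(s)}\big(\mu-\lambda\alpha^{d-2}\ell(s)\big)^2,
 \qquad \psi(s):=\log\frac s\tau+\ell(\tau)-\frac{d\mu^2s}{\ell(s)} .
\end{equation}
Because $\mu=h(\tau)$, we have $\psi(\tau)=0$. Moreover,
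\[
 \psi'(s)=\frac1s\Big(1-\frac{\mu^2}{h(s)^2}\Big).
\]
So $\psi$ is strictly increasing on $(0,\tau]$, strictly decreasing on $[\tau,\tau']$ and strictly increasing on $[\tau',\infty)$. As $\psi(s)\ge2S(\alpha,\mu)\ge0$, either $s=\tau$ or $s>\tau'$. Suppose first that $\alpha>0$.
\begin{itemize}
\item If $s=\tau$, the square in \eqref{key} must vanish, so $\lambda\alpha^{d-2}=\mu/\ell(\tau)=1/\sqrt{d\tau}$. Thus \eqref{FP2} holds and $s<\frac1{d-1}$. By Lemma~\ref{lem:solve}, we are in case (a).
\item If $s>\tau'$, then $s>\frac1{d-1}$ and \eqref{FP2} fails. As $s<1$, we also have $2\Sigma(\mu)=\psi(1)>\psi(s)\ge0$, so $\mu<\mu_0$. This is case (b).
\end{itemize}
Finally, if $\alpha=0$, then $\Sigma(\mu)=S(0,\mu)\ge0$, so $\mu\le\mu_0$. Theorem~\ref{thm:main} is proved. \qed

\appendix

\section{Proof of Proposition \ref{prp:counter}}\label{app:counter}

For small $\lambda$, the function $F$ has exponentially many well-separated local maxima with value near $\mu$. We show that one of them has a prescribed small alignment with $x$. Step~3 is the second-moment argument of \citet{MRZ17}. The use of curvature in Step~4 is familiar from spherical spin glasses at high temperature \citep{GJ19}.

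Fix $\mu\in(\mue,\mu_0)$ and put
\[
 K:=\sqrt d+2,\qquad \kappa:=\frac{\mu-\mue}2,\qquad r:=\min\Big\{1,\frac{\kappa}{6d^3K}\Big\},\qquad n:=\big\lceil e^{N\Sigma(\mu)/2}\big\rceil .
\]
Let $\sigma$ be the uniform probability on $\Sph$. By Sudakov's inequality in (T4), there is $\alpha\in(0,\frac12]$, depending only on $d$ and $\mu$, such that
\begin{equation}\label{sud}
 \int\max_{j\le n}\scalar y{v_j}\,\sigma(dy)\ge2\alpha
\end{equation}
whenever $v_1,\dots,v_n\in\Sph$ have pairwise geodesic distances at least $r$. Choose $\lambda_0>0$ with $\lambda_0d^2K\le\frac14$ and $8\lambda_0K<\alpha^2$.

Given $\eps>0$, call a tensor $\Y$ \emph{rich} if $\|\Y\|\le K$ and $F$ has $n$ local maxima at pairwise distances at least $r$, all with values within $\eps$ of $\mu$.

\paragraph{Step 1: pure noise has many stable maxima.}
Let $\lambda=0$, and call a critical point \emph{stable} if $\nabla^2F\preceq-\kappa I$ there. In the notation of Lemma~\ref{lem:count}, the Hessian at a point of value $t$ is $d(G-tI)$. For $t>\mu$, instability forces the top eigenvalue of $G$ to exceed $\mue+\kappa$. By (T3) and (T4), this has probability at most $e^{-N\kappa^2/4}$.

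Insert the indicator of this event in the expectation in \eqref{KR}, and integrate over $|a|\le1$ and $\mu<t<\mu+\delta$. On this domain $P_a=0$ and $J(a,t)\le J(0,\mu)$. By Cauchy--Schwarz and \eqref{det}, for small $\delta$ and large $N$, the expected number of unstable critical points with value in $(\mu,\mu+\delta)$ is at most $e^{N(\Sigma(\mu)-\kappa^2/16)}$. Fix such a $\delta\le\min\{\eps/2,\mu_0-\mu\}$.

By (T6) at the levels $\mu$ and $\mu+\delta/2$, the total number of critical points with value in that interval is $e^{N\Sigma(\mu)+o(N)}$ in probability. Let $\mathcal A$ be the set of tensors of spectral norm at most $K$ that have $n$ stable critical points with values in $(\mu,\mu+\delta)$. Markov's inequality and (T4) show that the probability of $\mathcal A$ tends to one.

\paragraph{Step 2: pure noise is rich, up to an exponentially small probability.}
Let $\Y\in\mathcal A$ and let $v$ be one of these stable points. Along a unit-speed great circle, $F$ is a trigonometric polynomial of degree at most $d$, bounded by $K$. By Bernstein's inequality, its $k$th derivative is bounded by $d^kK$. Starting from $v$, its second derivative therefore stays at most $-\kappa/2$ up to distance $3r$. So no other critical point lies within $3r$ of $v$. Also, $F\le F(v)$ on the ball of radius $r$ around $v$, and $F\le F(v)-\kappa r^2/4$ on its boundary.

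Perturb $\Y$ by at most $\eta:=\min\{\eps/2,\kappa r^2/9\}$ in Frobenius norm. This changes $F$ by at most $\eta$. The new maximum over each ball is thus attained in the interior, with value within $\eta$ of $F(v)$. Hence the perturbed tensor is rich, provided its spectral norm is at most $K$. By Gaussian isoperimetry (T3) and by (T4), for large $N$, pure noise fails to be rich with probability at most $e^{-N\eta^2/2}+2e^{-2N}$.

\paragraph{Step 3: so is the spiked tensor.}
Let $0<\lambda\le\lambda_0$, and for the moment draw $x$ from $\sigma$, independently of $\W$. The density of $\Y$ with respect to the pure noise law is $\Lambda=\int e^{N\lambda F(y)-N\lambda^2/2}\sigma(dy)$. Its second moment under that law is
\[
 \iint e^{N\lambda^2\scalar y{y'}^d}\sigma(dy)\sigma(dy')\le\iint e^{N\lambda^2\scalar y{y'}^2}\sigma(dy)\sigma(dy')\le(1-2\lambda^2)^{-1/2},
\]
since the even moments of $\sqrt N\scalar y{y'}$ are at most those of a standard Gaussian. By Cauchy--Schwarz, the probability that $\Y$ is not rich is still exponentially small.

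\paragraph{Step 4: reaching the alignment $\alpha$.}
Condition on a rich $\Y$, with local maxima $v_1,\dots,v_n$. The conditional law of $x$ is $\pi\propto e^{N\lambda F}\sigma$. We have $N\lambda\nabla^2F\preceq N\lambda d^2K\,I\preceq\frac N4I$. For $N\ge8$, (T5) thus gives, for every $1$-Lipschitz $g$ and every real $t$,
\begin{equation}\label{BE}
 \pi\big(e^{t(g-\pi(g))}\big)\le e^{t^2/N},
\end{equation}
and likewise for $\sigma$. Since $d\pi/d\sigma\le e^{2N\lambda K}$, Jensen's inequality yields $t(\pi(g)-\sigma(g))\le2N\lambda K+t^2/N$. Optimizing over $t$,
\[
 |\pi(g)-\sigma(g)|\le\sqrt{8\lambda K}<\alpha .
\]
Put $g_k(y):=\max_{j\le k}\scalar y{v_j}$. It follows that $\pi(\scalar\cdot{v_j})<\alpha$ for all $j$, and from \eqref{sud} that $\pi(g_n)>\alpha$. Let $k\ge2$ be the first index with $\pi(g_k)\ge\alpha$. By \eqref{BE}, outside a set of $\pi$-measure at most $3e^{-N\eps^2/4}$,
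\[
 g_k(x)\ge\alpha-\eps,\qquad g_{k-1}(x)\le\alpha+\eps,\qquad \scalar x{v_k}\le\alpha+\eps .
\]
Then $|g_k(x)-\alpha|\le\eps$, so $|\scalar x{v_j}-\alpha|\le\eps$ for some $j$.

\paragraph{Conclusion.}
For each $\eps>0$, except with probability exponentially small in $N$, some local maximum $u$ satisfies
\[
 |\scalar xu-\alpha|+|F(u)-\mu|\le2\eps .
\]
By orthogonal invariance, this probability is the same for every deterministic $x$. Now fix $x$. Let $u=u(\W)$ minimize the left-hand side among the almost surely finitely many local maxima, breaking ties lexicographically. Borel--Cantelli gives \eqref{hyp}. Since $\alpha^2\le\frac14<\frac{d-2}{d-1}$, Lemma~\ref{lem:solve} shows that \eqref{FP} fails. \qed

\section{Tools quoted from the literature}\label{app:tools}

Theorem~\ref{thm:main} uses only (T1)--(T3), and Corollary~\ref{cor:ML}(i) adds (T4). Result (T6) is used only in Proposition~\ref{prp:counter} and Corollary~\ref{cor:ML}(ii).

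\begin{itemize}
\item[(T1)] \emph{Kac--Rice formula} \citep[Chapter~6]{AW09}. Let $f$ be a Gaussian field on $\Sph$ with smooth paths, whose gradient at each $u$ has a density $p_u$. Then $f$ almost surely has finitely many critical points. For an open condition $O$ on $(u,f(u),\nabla^2f(u))$, the expected number of those satisfying $O$ is
\[
 \int_{\Sph}p_u(0)\,\E\big[\,|\det\nabla^2f(u)|\,\mathbf 1_O\,\big|\,\nabla f(u)=0\big]\,du .
\]

\item[(T2)] \emph{Wigner's theorem} \citep[Chapter~2]{AGZ10}. The mean spectral measure of the matrix $G$ of Lemma~\ref{lem:count}, whose off-diagonal variance is $\mue^2/(4N)$, converges weakly to $\nu$. Its second moment is bounded, so the convergence extends to Lipschitz test functions.

\item[(T3)] \emph{Gaussian concentration and isoperimetry} \citep{Led01}. If $g$ is a $C$-Lipschitz function of a standard Gaussian vector, then $\E e^{t(g-\E g)}\le e^{C^2t^2/2}$ for all real $t$. The $t$-neighborhood of a set of standard Gaussian measure at least $\frac12$ has measure at least $1-e^{-t^2/2}$.

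\item[(T4)] \emph{Gaussian comparison} \citep[Chapter~7]{Ver18}. The Sudakov--Fernique inequality says that the expected supremum of a centered Gaussian process is monotone in the variances of its increments. Since $1-\scalar uv^k\le k(1-\scalar uv)$ on $\Sph$, comparison with a linear process bounds the expected top eigenvalue of $G$ by $\mue$, and bounds $\E\max F$ by $\sqrt d$ when $\lambda=0$. With (T3), $\|\W\|/\sqrt N>\sqrt d+2$ thus has probability at most $2e^{-2N}$.

Sudakov's inequality gives $\int\max_{j\le n}\scalar y{v_j}\,\sigma(dy)\ge c\,r\sqrt{(\log n)/N}$ for unit vectors $v_j$ at pairwise distances at least $r$, with $c>0$ universal.

\item[(T5)] \emph{Bakry--\'Emery criterion} \citep[Chapter~5]{Led01}. Let $\pi\propto e^V\sigma$ with $V$ smooth and $(N-2)I-\nabla^2V\succeq\rho I$ for some $\rho>0$. Then $\pi(e^{t(g-\pi(g))})\le e^{t^2/(2\rho)}$ for every $1$-Lipschitz $g$ and every real $t$.

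\item[(T6)] \emph{Critical points of pure noise} (\citealp[Theorem~2.8]{ABC13}; \citealp[Corollary~2]{Sub17}). Let $\lambda=0$ and $\mu\in(\mue,\mu_0)$. Then $\frac1N\log\#\{u:\nabla F(u)=0,\ F(u)>\mu\}\to\Sigma(\mu)$ in probability.
\end{itemize}

\end{document}
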